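# Upper and Lower Bounds on the Cost of Smoothing for the Simplex Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed analysis shows that Gaussian noise makes hard linear programs easy for the shadow vertex simplex method. We ask how much harder it can make an easy one. We describe a $d$-dimensional simplex by polynomially many inequalities so that every sufficiently small noise level $\sigma>0$ creates, with high probability, a shadow with $2^{\Omega(d)}$ vertices. In terms of $\sigma$, the shadow grows by a factor $\sigma^{-1/2+\xi}$ for any fixed $\xi>0$, up to polynomial factors in $d$.

We prove that the exponent $1/2$ is optimal. For a polytope of radius $R$ with $n$ constraints, noise multiplies the shadow size by at most $\sigma^{-1/2}\operatorname{poly}(R,d,\log n,\log\frac1\sigma)$. On a uniformly random plane the factor does not depend on $\sigma$. There the smoothed shadow size of each instance equals, up to $\operatorname{poly}(R,d,\log n)$, the number of edges needed to approximate its unperturbed shadow. Our construction also gives a $\sigma^{-1/2}/\operatorname{poly}(d)$ lower bound that uses at most $3d$ constraints and holds for every auxiliary objective of the starting vertex.

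## 1 Introduction

The simplex method solves a linear program by walking along the edges of its feasible region. The walk is short in practice and can be exponentially long in theory. Spielman and Teng [ST04] explained this gap by showing that a little noise in the input makes the expected length polynomial.

The central object of their analysis is the following. An adversary picks $\bar a_1,\dots,\bar a_n\in\mathbb R^d$ of norm at most $1$, and we draw $a_i\sim\mathcal N(\bar a_i,\sigma^2I)$ independently. We write
$$P=\{x: a_i^\top x\le 1\ \ \forall i\in[n]\},\qquad Q=\operatorname{conv}(a_1,\dots,a_n),$$
and $\bar P,\bar Q$ for the same sets built from the $\bar a_i$.

**The shadow vertex rule.** To maximize $c^\top x$, this rule starts at the maximizer of an auxiliary objective $z$ and follows the maximizer of $c+tz$ as $t$ decreases to $0$. The vertices it visits project to the boundary of the *shadow* $\pi_W(P)$, where $W=\operatorname{span}(c,z)$. When $P$ is bounded, the vertices of the shadow correspond by polarity to the edges of $Q\cap W$.

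For a fixed plane $W$, the bounds of [ST04, Ver09, DH18] were improved by Huiberts, Lee and Zhang [HLZ25] to
$$\mathbb E[\operatorname{edges}(Q\cap W)]=O(\sigma^{-3/2}d^{13/4}\log^{5/4}n)$$
for small $\sigma$. For a *semi-random* plane, where $z$ is random, Bach and Huiberts [BH25] obtained $O(\sigma^{-1/2}d^{11/4}\log^{7/4}n)$.

These bounds are maxima over all instances. They do not compare an instance with its own perturbation. The known lower bounds [HLZ25, BH25] start from a polytope whose shadow is nearly a disk, and show that it is still nearly a disk after the perturbation. So the hardness is present before the noise is added. In the experiments of [HLZ25], however, some perturbed shadows were slightly larger than the unperturbed one, which the authors attribute to degeneracy. This raises the question that we study.

> *By what factor can smoothing enlarge a shadow? Is a curved unperturbed shadow the only reason for a smoothed shadow to be large?*

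### 1.1 Our Results

Let $\operatorname{path}(P,z,c)$ be the least size of a set of vertices of $P$ that contains a maximizer of $c+tz$ for every $t\ge0$. The shadow vertex rule visits at least this many vertices, and the shadow on any plane containing $c$ and $z$ has at least this many. Our first result is that noise can create a large shadow from a simplex.

**Theorem 1.1 (Noise makes a simplex hard).** *There is an absolute constant $C$ with the following property. Let $k\ge3$, $d=3k+2$ and $\xi\in(0,\frac12]$. There are $n=d^{O(1/\xi^2)}$ vectors $\bar a_i$ of norm at most $1$ and an objective $c$ such that*
$$\bar P=\{x\in\mathbb R^d: x\le\mathbf 1,\ \mathbf 1^\top x\ge-d\}$$
*and the following holds for every $0<\sigma\le\sigma_0:=\frac{\xi^2}{Cd^3}\big(\frac{1-\xi}4\big)^k$. With probability at least $1-d^{-2}$,*
$$\operatorname{path}(P,z,c)>2^{k-3}\quad\text{for all }z\ne0\text{ with }|z_1|\ge\|z\|/d. \tag{1}$$

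Every shadow of $\bar P$ has at most $d+1$ vertices. A spherically symmetric random $z$ meets the condition in (1) with probability at least $1-d^{-1/2}$, so the theorem covers semi-random planes as well as fixed ones.

At $\sigma=\sigma_0$ and for fixed $\xi$, the bound is $\sigma^{-1/2+\xi}/\operatorname{poly}(d)$ with $n=\operatorname{poly}(d)$. For $\xi=1/k$ it is $\Omega(d^{-5/2}\sigma^{-1/2})$ with $\log n=\operatorname{poly}(d)$.

Our second result is that the growth is never larger than this. For a planar convex body $K$ with $0$ in its interior, define its *approximation number*
$$N_\varepsilon(K)=\min\{\operatorname{edges}(T): T\text{ a convex polygon},\ (1-\varepsilon)K\subseteq T\subseteq(1+\varepsilon)K\}.$$
If $K$ is a polygon then $N_\varepsilon(K)\le\operatorname{edges}(K)$. With $\mathbb B$ the Euclidean unit ball, our upper bounds assume
$$n>d\ge2,\qquad \|\bar a_i\|\le1,\qquad\bar P\subseteq R\mathbb B,\qquad\varepsilon:=4R\sigma\sqrt{d\log n}\le\tfrac12. \tag{2}$$
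The simplex above has $R\le2d$.

**Theorem 1.2 (Fixed planes).** *Assume (2). For every two-dimensional subspace $W$,*
$$\mathbb E[\operatorname{edges}(Q\cap W)]\le O\left(d^{7/4}\log^{5/4}n\,\sqrt{\frac{R\log(1/\sigma)}{\sigma}}\right)\cdot N_\varepsilon(\bar Q\cap W).$$

So for $R=\operatorname{poly}(d)$, the largest factor by which noise can enlarge a shadow is $\sigma^{-1/2}$, up to polynomial factors in $d$, $\log n$ and $\log(1/\sigma)$.

The theorem loses little even on the worst instances. A convex subset of the unit disk is within distance $\rho$ of a circumscribed polygon with $O(\rho^{-1/2})$ edges [Dud74], so $N_\varepsilon(\bar Q\cap W)=O(\sigma^{-1/2})$. Hence whenever (2) holds, Theorem 1.2 is at least as strong as the bound of [HLZ25], up to the factor $\sqrt{\log(1/\sigma)}$.

On a random plane, the approximation number determines the smoothed shadow size.

**Theorem 1.3 (Random planes).** *Assume (2), and let $W$ be uniformly random and independent of the noise. Then*
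$$\tfrac12\,\mathbb E[N_\varepsilon(\bar Q\cap W)]\ \le\ \mathbb E[\operatorname{edges}(Q\cap W)]\ \le\ O(R^2d^{7/2}\log^3n)\cdot\mathbb E[N_\varepsilon(\bar Q\cap W)].$$

The factor is independent of $\sigma$. As $\sigma\to0$, the theorem says that resolving degeneracy by random perturbation costs $\operatorname{poly}(R,d,\log n)$ pivots per edge of a random shadow on average, however degenerate $\bar P$ is. It also separates the two kinds of random plane. For small $\sigma$, the instance of Theorem 1.1 has a polynomial random shadow and an exponential semi-random shadow.

Theorem 4.1 interpolates between Theorems 1.2 and 1.3. If the vectors spanning $W$ carry noise of size $\tau$, the factor is $\max(\sigma,\tau)^{-1/2}$ up to the same polynomial factors, and this is also tight.

Finally, our construction strengthens the known lower bounds for the shadow vertex rule.

**Theorem 1.4 (Few constraints, every auxiliary objective).** *There is an absolute constant $C$ with the following property. For $k\ge3$ and $d=3k+2$ there are $n\le3d$ vectors $\bar a_i$ of norm at most $1$ and an objective $c$ such that, for every $0<\sigma\le\sigma_1:=4^{-k}/(Cd^6)$, the following holds with probability at least $1-n^{-4d}$. Statement (1) is true, and $P$ has a vertex such that every nonzero $z$ in its normal cone satisfies*
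$$\operatorname{path}(P,z,c)>2^{k-3}=\Omega(d^{-3}\sigma_1^{-1/2}).$$

Here $z$ may be chosen after seeing the noise. In particular, the exponent $1/2$ in the semi-random bound of [BH25] cannot be improved even if a polynomial dependence on $n$ is allowed.

| Reference | Pivot steps | Constraints | Applies to | Unperturbed region |
|---|---|---|---|---|
| [HLZ25] | $\sigma^{-1/2}$ | $4d-13$ | one auxiliary objective | lift of a regular polygon |
| [BH25] | $\sigma^{-1/2}$ | $(4/\sigma)^d$ | every pivot rule | nearly a ball |
| Theorem 1.1 | $\sigma^{-1/2+\xi}$ | $d^{O(1/\xi^2)}$ | most auxiliary objectives | a simplex |
| Theorem 1.4 | $\sigma^{-1/2}$ | $\le3d$ | every auxiliary objective of a vertex | see Section 5.5 |

*Table 1: Smoothed lower bounds, omitting polynomial factors in $d$ and $\log(1/\sigma)$.*

We have not optimized the powers of $d$ and $R$. We leave open whether the factor $\sigma^{-1/2}$, without the loss $\xi$, is attained by a simplex with polynomially many constraints.

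**Polygons in the plane.** For $d=2$ the only plane is $\mathbb R^2$. Theorem 1.3 then gives the expected number of edges of $\operatorname{conv}(a_1,\dots,a_n)$ to within a factor $O(R^2\log^3n)$, for every configuration satisfying (2). The nearly matching bounds of [DGGT16, HLZ25] concern the worst configuration.

### 1.2 Related Work

**Shadow bounds.** Kelner and Spielman [KS06] bounded random shadows of round polytopes with perturbed right-hand sides. Bach, Black, Huiberts and Kafer [BBHK25] analysed such perturbations as they occur in solvers. Both bounds diverge as the perturbation vanishes. The latter paper also observes that noise in the matrix tends to slow solvers down, contrary to what smoothed analysis suggests. Theorem 1.1 shows that a slowdown can occur within the smoothed model.

Black and Criado [BC24] bound random shadows of unperturbed polytopes, such as lattice polytopes. Theorem 1.3 transfers their bounds to all small perturbations. Piecewise linear approximation also governs the interior point method of [ADLNV22], at a much coarser accuracy than ours.

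**Degeneracy and redundancy.** Black, Kafer and Sanità [BKS26] show how to leave a degenerate vertex in few pivots when the next shadow edge is known. Deza, Nematollahi, Peyghami and Terlaky [DNPT06] repeat redundant constraints to bend the central path. We also repeat constraints, in order to control the noise.

**Large shadows.** Exponential shadows go back to Murty [Mur80] and Goldfarb [Gol83]; see [AZ99]. The lower bound of [HLZ25] adapts the folding construction of Ben-Tal and Nemirovski [BN01]. We fold an interval by a tent map and shrink each level by nearly $1/4$, as in the sawtooth expansion of the parabola used by Yarotsky [Yar17]. Controlling all auxiliary objectives through the normal cone of the starting vertex is an idea from the worst-case bounds of Black [Bla25].

### 1.3 Proof Overview

#### 1.3.1 Upper Bound

Following [BH25, BBHK25], call a basis *good* if its multipliers and its slacks are not too small. In expectation, a constant fraction of the edges of $Q\cap W$ come from good bases. Any two good edges are separated by $\gamma\approx\sigma\cdot\max(\sigma,\tau)$.

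In [HLZ25], separated edges are charged to the perimeter or the total angle of the whole polygon. We charge them to the edges of an optimal approximating polygon $T$. Along one edge of $T$, the gauge of $Q\cap W$ is a convex function that varies by only $\varepsilon\approx\sigma$. Such a function has room for $O(\varepsilon/\gamma)$ separated tangents, and for only $\sqrt{\varepsilon/\gamma}$ up to a logarithm. One factor of $\sigma$ cancels in this ratio.

#### 1.3.2 Lower Bound

Take redundant constraints that pass through the vertex $\mathbf 1$ of the simplex. Of $m$ noisy copies of one constraint, the deepest cuts to a depth close to $\sigma\sqrt{2d\log m}$. By choosing the multiplicities, we can therefore make the noise build a prescribed covering program around the vertex.

With polynomially many copies the depths have only constant relative accuracy. So we design a covering program whose exponentially long shadow tolerates constant errors in all right-hand sides. We treat the remaining effect of the noise as a backward error in this program.

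## 2 Preliminaries

All norms without a subscript are Euclidean, and logarithms are natural. We write $\Gamma=d\log n$, so $\Gamma\ge d\ge2$.

### 2.1 Polytopes

For a convex body $K$ with $0$ in its interior, $K^\circ$ is its polar and $\|q\|_K=\max_{x\in K^\circ}x^\top q$ is its gauge. We have $P=Q^\circ$, and $\bar P\subseteq R\mathbb B$ is equivalent to $R^{-1}\mathbb B\subseteq\bar Q$. The next lemma is a Euclidean version of one in [HLZ25].

**Lemma 2.1.** *Suppose $\bar P\subseteq R\mathbb B$, $\|a_i-\bar a_i\|\le\rho$ for all $i$, and $\varepsilon=R\rho<1$. Then*
$$(1-\varepsilon)\bar Q\subseteq Q\subseteq(1+\varepsilon)\bar Q,\qquad(1+\varepsilon)^{-1}\bar P\subseteq P\subseteq(1-\varepsilon)^{-1}\bar P.$$

*Proof.* The support functions satisfy $|h_Q(u)-h_{\bar Q}(u)|\le\rho\|u\|\le\varepsilon h_{\bar Q}(u)$. This gives the first chain, and polarity gives the second. ∎

### 2.2 Probability Distributions

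Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $s,t\ge0$ we use the standard estimates
$$\frac{\varphi(t)}{1+t}\le\Phi(-t),\qquad\Phi(-t-s)\le e^{-s^2/2}\,\Phi(-t). \tag{3}$$

We also use Gaussian concentration [Led01]. A $1$-Lipschitz function of a standard Gaussian vector $G\in\mathbb R^m$ exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. It falls below its median by $s$ with probability at most $\frac12e^{-s^2/2}$. In particular,
$$\Pr\big[\|G\|>\sqrt m+3\sqrt\Gamma\big]\le n^{-9d/2}. \tag{4}$$
Let $D$ be the event that $\|a_i-\bar a_i\|\le4\sigma\sqrt\Gamma$ for all $i$. By (4), $\Pr[D]\ge1-n^{-4d}$.

**Lemma 2.2 (Small affine maps).** *Let $G$ be standard Gaussian in $\mathbb R^m$ with $m\le2d$. Let $\phi(g)=(1-\zeta)g+v$, where $0\le\zeta\le\frac1{2m}$ and $\|v\|\le\frac1{5\sqrt\Gamma}$. For every Borel set $A$,*
$$\Pr[G\in A]\le6\Pr[G\in\phi(A)]+n^{-4d}.$$

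*Proof.* By (4), the part of $A$ outside $5\sqrt\Gamma\,\mathbb B$ has measure at most $n^{-4d}$. Inside this ball, $\|\phi(g)\|^2\le\|g\|^2+2+\frac1{50}$, so the density at $\phi(g)$ is at least a third of the density at $g$. The Jacobian of $\phi$ is $(1-\zeta)^m\ge\frac12$. ∎

**Lemma 2.3 (Prescribing a maximum).** *Let $t\ge0$, and let $X$ be the maximum of $m=\lceil1/\Phi(-t)\rceil$ independent standard Gaussians. Then $\Pr[|X-t|>s]\le2e^{-s^2/2}$ for all $s\ge0$.*

*Proof.* We have $1\le m\Phi(-t)\le\frac32$. By (3) and a union bound, $\Pr[X>t+s]\le\frac32e^{-s^2/2}$. Also $\Pr[X\le t]\le e^{-1}$, so the median of $X$ is at least $t$. Concentration gives $\Pr[X<t-s]\le\frac12e^{-s^2/2}$. ∎

### 2.3 Non-Degeneracy

We call $a_1,\dots,a_n$ *non-degenerate* if any $d$ of them are linearly independent and no $d+1$ lie on an affine hyperplane. This holds almost surely under Gaussian noise. For $I\in\binom{[n]}d$ we then let $x_I$ be the solution of $a_i^\top x=1$, $i\in I$.

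## 3 Counting Separated Edges

This section is deterministic. It bounds the number of separated supporting lines of a polygon $K$ in terms of any polygon $T$ close to it.

**Theorem 3.1.** *Let $K,T\subset\mathbb R^2$ be convex polygons with $0$ in their interiors. Suppose that on $\partial T$ the gauge $\|\cdot\|_K$ is at least $\frac13$ and varies by at most $\Delta$. Let $0<\gamma\le1\le B$. Let $p_1,\dots,p_M\in K$ and $x_1,\dots,x_M\in K^\circ$ satisfy*
$$x_i^\top p_i=1,\qquad x_j^\top p_i\le1-\gamma\ \ (i\ne j),\qquad\|x_i\|\operatorname{diam}(T)\le B.$$
*Then*
$$M\le\operatorname{edges}(T)\cdot\min\left\{2+\frac{6\Delta}\gamma,\ \ 4+2\sqrt{\frac{3\Delta}\gamma\log\frac{3B}\gamma}\right\}.$$

*Proof.* Assign each index $i$ to an edge of $T$ met by the ray through $p_i$. Fix an edge, parametrize it affinely as $q(t)$ for $t\in[0,1]$, and put $f(t)=\|q(t)\|_K$. Since $\|p_i\|_K=1$, each index assigned to this edge has a parameter $t_i$ with $q(t_i)=f(t_i)p_i$.

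The affine function $\ell_j(t)=x_j^\top q(t)$ satisfies $\ell_j\le f$ and $\ell_j(t_j)=f(t_j)$. For $i\ne j$,
$$f(t_i)-\ell_j(t_i)\ge\gamma f(t_i)\ge\gamma/3.$$
In particular the $t_i$ are distinct. The slope $m_j$ of $\ell_j$ satisfies $|m_j|\le B$.

Consider the indices with $m_j\ge0$, relabelled so that $t_1<\dots<t_r$. Put $\Delta_j=f(t_{j+1})-f(t_j)$. Then $\sum_j\Delta_j\le\Delta$, and
$$\gamma/3+m_j(t_{j+1}-t_j)\ \le\ \Delta_j\ \le\ m_{j+1}(t_{j+1}-t_j). \tag{5}$$
The left inequality gives $r\le1+3\Delta/\gamma$.

By (5), the slopes increase and $m_2\ge\gamma/3$. For $2\le j<r$, (5) also gives
$$\gamma/3\le\Delta_j\Big(1-\frac{m_j}{m_{j+1}}\Big)\le\Delta_j\log\frac{m_{j+1}}{m_j}.$$
Take square roots and sum over $j$. The Cauchy–Schwarz inequality yields
$$(r-2)\sqrt{\gamma/3}\le\sqrt{\Delta\log(3B/\gamma)}.$$
Reversing the edge gives the same two bounds for the indices with $m_j<0$. Summing over the edges of $T$ proves the theorem. ∎

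## 4 Upper Bound on the Cost of Smoothing

We allow the plane to be perturbed too. Let $W=\operatorname{span}(c,c')$, where $c\sim\mathcal N(\bar c,\tau^2I)$ and $c'\sim\mathcal N(\bar c',\tau^2I)$ are independent of each other and of the $a_i$. We assume $\|\bar c\|,\|\bar c'\|\le1$ and $0\le\tau\le\Gamma^{-1/2}$. If $\tau=0$, we require $\bar c,\bar c'$ to be linearly independent.

**Theorem 4.1.** *Assume (2), and put $\Lambda=Rd^3\log^{5/2}n\cdot\min\{\sqrt d/\sigma,\ R/\tau\}$. Then*
$$\tfrac12\,\mathbb E[N_\varepsilon(\bar Q\cap W)]\le\mathbb E[\operatorname{edges}(Q\cap W)]\le O\Big(\min\big\{\Lambda,\sqrt{\Lambda\log(1/\sigma)}\big\}\Big)\cdot\mathbb E[N_\varepsilon(\bar Q\cap W)].$$

Theorem 1.2 is the case $\tau=0$. Theorem 1.3 is the case $\bar c=\bar c'=0$ and $\tau=\Gamma^{-1/2}$.

**Definition 4.2 (Multiplier and slack events).** Let $I\in\binom{[n]}d$.

- $M_I(\lambda)$ is the event that $W$ contains a point $\sum_{i\in I}\lambda_ia_i$ with $\sum_i\lambda_i=1$ and all $\lambda_i\ge\lambda$.
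- $S_I(\delta)$ is the event that $a_j^\top x_I\le1-\delta\|x_I\|$ for all $j\notin I$.
- $E_I$ is the event $M_I(0)\wedge S_I(0)$.

For the rest of this section we fix
$$\lambda=\max\left\{\frac{\sigma}{13d^2\sqrt{\log n}},\ \frac{\tau}{110Rd\sqrt\Gamma}\right\},\qquad\delta=\frac{\sigma}{8d\log^{3/2}n}.$$
On $D$, assumption (2) and Lemma 2.1 give $Q\subseteq\frac32\mathbb B$ and $P\subseteq2R\mathbb B$. We deduce the theorem from two lemmas, which are proved in Sections 4.1 and 4.2.

**Lemma 4.3.** $\Pr[E_I\wedge D]\le24\Pr[M_I(\lambda)\wedge S_I(0)]+28n^{-4d}$.

**Lemma 4.4.** $\Pr[M_I(\lambda)\wedge S_I(0)]\le e\Pr[M_I(\lambda)\wedge S_I(\delta)]+n^{-d}$.

*Proof of Theorem 4.1.* Write $K=Q\cap W$ and $\bar K=\bar Q\cap W$. On $D$ we have $(1-\varepsilon)\bar K\subseteq K\subseteq(1+\varepsilon)\bar K$, so $\operatorname{edges}(K)\ge N_\varepsilon(\bar K)$. The lower bound follows because $D$ is independent of $W$.

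On $D$ the origin is interior to $Q$, so each edge of $K$ is the intersection of $W$ with a facet of $Q$. Hence $\operatorname{edges}(K)\le\sum_I1[E_I]$ on $D$. Off $D$ there are at most $n^d$ edges. Let $\mathcal G$ be the family of sets $I$ for which $M_I(\lambda)\wedge S_I(\delta)$ holds. Summing the two lemmas over $I$ gives
$$\mathbb E[\operatorname{edges}(K)]\le66\,\mathbb E|\mathcal G|+25. \tag{6}$$

The complement of $D$ contributes at most $1$ to $\mathbb E|\mathcal G|$, so assume $D$. For $I\in\mathcal G$, let $p_I=\sum_{i\in I}\lambda_ia_i\in K$ witness $M_I(\lambda)$. Then $x_I\in P$ and $x_I^\top p_I=1$, which implies $\frac23\le\|x_I\|\le2R$. For distinct $I,J\in\mathcal G$, some index of $I$ lies outside $J$. Therefore
$$1-x_J^\top p_I=\sum_{i\in I}\lambda_i(1-a_i^\top x_J)\ge\lambda\delta\|x_J\|\ge\gamma:=\lambda\delta/2.$$

Let $T$ attain $N_\varepsilon(\bar K)$. Then $T\subseteq\frac32\mathbb B$, and on $\partial T$ the gauge of $K$ lies in $[\frac{1-\varepsilon}{1+\varepsilon},\frac{1+\varepsilon}{1-\varepsilon}]$. So Theorem 3.1 applies to the pairs $(p_I,\pi_W(x_I))$ with $\Delta=6\varepsilon$ and $B=6R$. We have
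$$\varepsilon/\gamma=64Rd^{3/2}\log^2n/\lambda=O(\Lambda),$$
and $\Lambda\ge1$. By (2), both $R$ and $\sqrt\Gamma$ are at most $1/(8\sigma)$, so $\log(3B/\gamma)=O(\log(1/\sigma))$. Thus
$$|\mathcal G|\le O\Big(\min\big\{\Lambda,\sqrt{\Lambda\log(1/\sigma)}\big\}\Big)N_\varepsilon(\bar K),$$
and (6) completes the proof. ∎

### 4.1 Proof of Lemma 4.3: Large Multipliers

We prove the inequality separately for each of the two values in the definition of $\lambda$. The first argument translates the facet inside its own hyperplane, as in [ST04, HLZ25]. The second translates the objectives, as in [BBHK25].

**Noise in the constraints.** Let $\lambda=\sigma/(13d^2\sqrt{\log n})$. Put $\mu=\frac1d\sum_{i\in I}a_i$, and $b_i=a_i-\mu$ for $i\in I$. The centroid $\mu$ is independent of $(b_i)_{i\in I}$. Its law is $\mathcal N(\bar\mu,\frac{\sigma^2}dI)$ for some $\|\bar\mu\|\le1$.

Condition on $W$, on the $a_j$ with $j\notin I$, on the $b_i$, and on the component of $\mu$ orthogonal to $\operatorname{span}(b_i:i\in I)$. This fixes the hyperplane $H$ through the $a_i$ with $i\in I$. So it fixes $x_I$ and decides $S_I(0)$. Conditionally, $\mu$ is a spherical Gaussian on $H$ with variance $\sigma^2/d$. Its mean $\mu_0$ is the projection of $\bar\mu$ onto $H$.

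Let $\ell=W\cap H$. We may assume that $S_I(0)$ holds and that $\ell$ contains a point $p$ with $\|p\|\le\frac32$, since otherwise $E_I\wedge D$ is impossible. Then $\|p-\mu_0\|\le\|p-\bar\mu\|\le\frac52$.

Put $F=\operatorname{conv}(b_i:i\in I)$. Since $\sum_ib_i=0$,
$$M_I(0)\iff\mu\in\ell-F,\qquad M_I(\lambda)\iff\mu\in\ell-(1-d\lambda)F.$$
The homothety with centre $p$ and ratio $1-d\lambda$ maps the first set onto the second. In the standardized variable $(\mu-\mu_0)\sqrt d/\sigma$, it has the form required by Lemma 2.2, with $\zeta=d\lambda\le\frac1{2d}$ and
$$\|v\|\le\tfrac52\,d\lambda\sqrt d/\sigma\le\frac1{5\sqrt\Gamma}.$$
So conditionally $\Pr[M_I(0)]\le6\Pr[M_I(\lambda)]+n^{-4d}$. Averaging gives the claim.

**Noise in the plane.** Let $\tau>0$, $\beta=\tau/(11d\sqrt\Gamma)$ and $\lambda=\beta/(10R)$. Condition on $a_1,\dots,a_n$. We may assume that $D$ and $S_I(0)$ hold, so $\|x_I\|\le2R$.

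If $M_I(0)$ holds, then one of the four segments $[\pm c,\pm c']$ meets $\operatorname{cone}(a_i:i\in I)$. After changing signs, we may assume that the set $A$ of pairs $(c,c')$ for which $[c,c']$ meets this cone has probability at least $\frac14\Pr[M_I(0)]$.

Let $A'$ be the translate of $A$ obtained by adding $\beta\sum_{i\in I}a_i$ to both vectors. In standardized variables, the translation has length at most $\frac32\sqrt2\,d\beta/\tau\le1/(5\sqrt\Gamma)$. Lemma 2.2 gives $\Pr[A]\le6\Pr[A']+n^{-4d}$.

On $A'$, the segment $[c,c']$ contains a point $u=\sum_{i\in I}\beta_ia_i$ with all $\beta_i\ge\beta$. By (4), $\|c\|,\|c'\|\le5$ except with probability $n^{-4d}$. In that case $\sum_i\beta_i=x_I^\top u\le10R$, and $u/\sum_i\beta_i$ witnesses $M_I(\lambda)$. Hence $\Pr[A']\le\Pr[M_I(\lambda)]+n^{-4d}$. Combining the three inequalities and averaging gives the claim. ∎

### 4.2 Proof of Lemma 4.4: Large Slacks

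This is a Gaussian form of the facet-to-vertex distance bound of [HLZ25], for which we give a direct proof. Put $\psi=-\log\Phi$. We first show that for all $z\in\mathbb R$,
$$-\psi'(z)=\frac{\varphi(z)}{\Phi(z)}\le5\sqrt{\log n}\;\psi(z)+\frac1n. \tag{7}$$

- If $z\le0$, then (3) gives $\varphi(z)/\Phi(z)\le1+|z|\le3(\log2+z^2/2)\le3\psi(z)$.
- If $0\le z\le\sqrt{2\log n}$, then $\varphi(z)/\Phi(z)\le2(1+z)\Phi(-z)\le5\sqrt{\log n}\,\psi(z)$, because $\psi(z)\ge\Phi(-z)$.
- If $z\ge\sqrt{2\log n}$, then $\varphi(z)/\Phi(z)\le2\varphi(z)\le1/n$.

Now condition on $W$ and on $(a_i)_{i\in I}$. This fixes $x_I$ and decides $M_I(\lambda)$. With $z_j=(1-\bar a_j^\top x_I)/(\sigma\|x_I\|)$, the conditional probability of $S_I(\sigma t)$ is $e^{-\Psi(t)}$, where
$$\Psi(t)=\sum_{j\notin I}\psi(z_j-t).$$

If $\Psi(0)>\Gamma$, then $\Pr[S_I(0)]<n^{-d}$. Otherwise, as long as $\Psi(t)\le\Gamma+1$, inequality (7) gives
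$$\Psi'(t)\le5\sqrt{\log n}\,(\Gamma+1)+1\le8\Gamma\sqrt{\log n}=\sigma/\delta.$$
Hence $\Psi(\delta/\sigma)\le\Psi(0)+1$. In both cases $\Pr[S_I(0)]\le e\Pr[S_I(\delta)]+n^{-d}$ conditionally. Multiply by $1[M_I(\lambda)]$ and take expectations. ∎

## 5 Lower Bound on the Cost of Smoothing

Fix $k\ge3$ and $\xi\in(0,\frac12]$, and set
$$d=3k+2,\qquad\kappa=\frac{1-\xi}4,\qquad\eta=\frac{\kappa^k}4,\qquad\omega=\frac\eta{2d}.$$
Theorems 1.1 and 1.4 both follow from the next deterministic statement.

**Theorem 5.1.** *There exist*

- *nonnegative vectors $v_1,\dots,v_m\in\mathbb R^d$ with coordinate sum $1$, where $m\le2d$ and $v_l=e_l$ for $l\le d$,*
- *heights $h_1,\dots,h_m\in[0,3]$ with $\max_lh_l\ge2$, and*
- *a vector $\bar c$ with $\|\bar c\|\le11$,*

*for which the following holds.*

*Let $\bar a_1,\dots,\bar a_n$ have norm at most $1$, with $\bar P\subseteq5d\,\mathbb B$. Suppose that each index $i$ either is assigned a type $l\in[m]$ with $\bar a_i=v_l$, or is called remote and satisfies $\bar a_i^\top\mathbf 1\le0$. Suppose that every type occurs. Let $a_i=\bar a_i+\hat a_i$ be non-degenerate, and let $0<\nu\le\rho$ satisfy*

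- *(a) $\|\hat a_i\|\le\rho$ for all $i$;*
- *(b) $\big|\max_{i\text{ of type }l}\hat a_i^\top\mathbf 1-\nu h_l\big|\le\xi\nu/64$ for all $l$;*
- *(c) $\rho^2\le\xi\omega\nu/(10^4d)$.*

*Then $\operatorname{path}(P,z,c)>2^{k-3}$ whenever $\|c-\bar c\|\le\omega/16$, $z\ne0$ and $|z_1|\ge\|z\|/d$.*

Section 5.1 constructs an auxiliary packing program, and Section 5.2 solves it. Section 5.3 proves Theorem 5.1. Sections 5.4 and 5.5 give two ways of meeting condition (b).

### 5.1 Construction of the Auxiliary Program

Name the $d$ standard basis vectors $e_1$, $q_0,\dots,q_k$, $p_1,\dots,p_k$ and $p'_1,\dots,p'_k$. Put $p_{k+1}=p'_{k+1}=0$, and define
$$\begin{aligned}
u_0&=\omega e_1+q_0+2\kappa p_1,\\
u_j&=p_j+p_j'+q_j+2\kappa p_{j+1}&&(1\le j\le k),\\
u_j'&=q_j+2\kappa p'_{j+1}&&(0\le j\le k).
\end{aligned}$$
These vectors have $\ell_1$-norm between $1$ and $4$. The types are:

- the standard basis vectors, with height $0$;
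- the vectors $u_j/\|u_j\|_1$, with height $3/\|u_j\|_1$;
- the vectors $u_j'/\|u_j'\|_1$, with height $2/\|u_j'\|_1$.

So $m=d+2k+2$. The vector $q_k=u_k'$ appears as two different types, with heights $0$ and $2$.

The objective and its surrounding box are
$$\bar c=2\omega e_1+4\sum_{j=0}^k\kappa^jq_j+7\sum_{j=1}^k\kappa^j(p_j+p_j'),$$
$$\mathcal C=\{c:|c_1-\bar c_1|\le\omega,\ \ |c_i-\bar c_i|\le\eta\text{ for }i\ge2\}.$$
Every $c\in\mathcal C$ satisfies $c\ge\omega\mathbf 1$ and $\|c\|_1\le10+3\omega+d\eta\le11$.

Given weights $w=(w_j,w_j')_{j=0}^k$, let $\mathrm{LP}(c,w)$ be the packing program
$$\max\ \sum_j(w_js_j+w_j's_j')\quad\text{subject to}\quad\sum_j(s_ju_j+s_j'u_j')\le c,\qquad s,s'\ge0.$$
Written out, its constraints are
$$\omega s_0\le c_1,\qquad s_j+s_j'\le q_j^\top c,\qquad s_j+2\kappa s_{j-1}\le p_j^\top c,\qquad s_j+2\kappa s'_{j-1}\le p_j'^\top c.$$
Its dual is the covering program that minimizes $c^\top y$ subject to $y\ge0$, $u_j^\top y\ge w_j$ and $u_j'^\top y\ge w_j'$.

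### 5.2 The Auxiliary Program Iterates a Tent Map

Let $f(\theta)=3-2|\theta-2|$, which maps $[1,3]$ onto itself. Its $k$-th iterate $f^k$ takes the values $1$ and $3$ alternately at the points $1+i2^{1-k}$, for $i=0,\dots,2^k$.

**Lemma 5.2.** *Let $c\in\mathcal C$, and suppose $|w_j-3|\le\xi/4$ and $|w_j'-2|\le\xi/4$ for all $j$. Then $\mathrm{LP}(c,w)$ has a unique optimal solution, and it satisfies*
$$|s_k-\kappa^kf^k(c_1/\omega)|\le3\eta.$$

*Proof.* Define the greedy solution by
$$s_0=c_1/\omega,\qquad s_j'=q_j^\top c-s_j,\qquad s_j=\min\{p_j^\top c-2\kappa s_{j-1},\ p_j'^\top c-2\kappa s'_{j-1}\}.$$

**Feasibility.** Put $\theta_j=f^j(c_1/\omega)\in[1,3]$. We claim that
$$|s_j-\kappa^j\theta_j|\le3\eta,\qquad|s_j'-\kappa^j(4-\theta_j)|\le4\eta.$$
The first bound holds for $j=0$, and for each $j$ it implies the second. Since $7-2\max\{\theta,4-\theta\}=f(\theta)$, the two bounds for $j-1$ give $|s_j-\kappa^j\theta_j|\le\eta+2\kappa\cdot4\eta\le3\eta$. This proves the claim. As $\kappa^j\ge4\eta$, all $s_j$ and $s_j'$ are nonnegative. So the greedy solution is feasible.

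**Optimality.** For $1\le j\le k$, choose $r_j\in\{p_j,p_j'\}$ attaining the minimum that defines $s_j$. We look for a dual solution of the form
$$y=\frac{\pi_0}\omega e_1+\sum_{j=1}^k\pi_jr_j+\sum_{j=0}^k\chi_jq_j$$
that makes all covering constraints tight. This means
$$\chi_j=w_j'-2\kappa\,p_{j+1}'^\top y,\qquad\pi_j=w_j-w_j'+2\kappa\,(p'_{j+1}-p_{j+1})^\top y.$$
These equations determine $y$, from $j=k$ down to $j=0$. Put $\pi_{k+1}=0$. If $0\le\pi_{j+1}\le2$, then
$$|\pi_j-1|\le\xi/2+4\kappa=1-\xi/2,\qquad\chi_j\ge2-\xi/4-4\kappa>0.$$
By induction, all $\pi_j$ and $\chi_j$ with $j\le k$ are positive.

So $y$ is dual feasible and complementary to the greedy solution, and both are optimal. Every optimal solution must satisfy with equality the constraints indexed by the support of $y$. These equalities determine the greedy solution, which is therefore the only optimum. ∎

### 5.3 Perturbation Analysis and Proof of Theorem 5.1

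From (c) and $\nu\le\rho$ we get $\rho\le\omega/(10^4d)$. Lemma 2.1 applies with $\varepsilon=5d\rho\le10^{-3}$. In particular $P\subseteq10d\,\mathbb B$.

Fix any objective $c\in\mathcal C$ and a vertex $x$ of $P$ that maximizes it. Write $c=\sum_i\lambda_ia_i$, with $\lambda\ge0$ supported on the constraints tight at $x$. By non-degeneracy, $\lambda$ is the unique optimal dual solution. So it does not depend on the choice of $x$.

**The optimum is close to $\mathbf 1$.** The point $x'=(1-\varepsilon)x$ lies in $\bar P$, so $x'\le\mathbf 1$. Since $\mathbf 1/(1+\varepsilon)\in P$, we have $c^\top x'\ge(1-2\varepsilon)c^\top\mathbf 1$. Hence
$$\omega\|\mathbf 1-x'\|_1\le c^\top(\mathbf 1-x')\le22\varepsilon.$$
Also $\|x-x'\|\le10d\varepsilon\le\varepsilon/\omega$. So $\|\mathbf 1-x\|\le115d\rho/\omega$, and (c) gives
$$\rho\,\|\mathbf 1-x\|\le\xi\nu/64. \tag{8}$$
In particular $\|\mathbf 1-x\|\le1/64$. A remote constraint has $a_i^\top x\le\frac1{64}+10d\rho<1$, so its multiplier is zero.

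**The multipliers solve a nearby auxiliary program.** Define
$$y=\frac{\mathbf 1-x}\nu,\qquad\tilde h_l=\frac1\nu\max_{i\text{ of type }l}\hat a_i^\top x,\qquad\mu_l=\sum_{i\text{ of type }l}\lambda_i,\qquad\tilde c=\sum_l\mu_lv_l.$$
By (a), (b) and (8), $|\tilde h_l-h_l|\le\xi/32$. Since $\sum_i\lambda_i=c^\top x\le12$, we also have
$$\|\tilde c-c\|\le12\rho\le\omega/16. \tag{9}$$

For $i$ of type $l$, the constraint $a_i^\top x\le1$ reads $v_l^\top y\ge\hat a_i^\top x/\nu$. Therefore
$$v_l^\top y\ge\tilde h_l\ \text{ for all }l,\quad\text{with equality if }\mu_l>0. \tag{10}$$

Let $y^0=(\tilde h_1,\dots,\tilde h_d)$. If $l$ is the type that comes from $u_j$, put
$$s_j=\mu_l/\|u_j\|_1,\qquad w_j=\|u_j\|_1\tilde h_l-u_j^\top y^0.$$
Define $s_j'$ and $w_j'$ from $u_j'$ in the same way. Then $|w_j-3|\le4\cdot\frac\xi{32}+4\cdot\frac\xi{32}=\frac\xi4$, and likewise $|w_j'-2|\le\frac\xi4$.

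The point $(s,s')$ is feasible for $\mathrm{LP}(\tilde c,w)$, with slacks $\mu_1,\dots,\mu_d$. By (10), the vector $y-y^0$ is dual feasible and complementary to it. So $(s,s')$ is optimal, and Lemma 5.2 gives
$$|s_k-\kappa^kf^k(\tilde c_1/\omega)|\le3\eta<\kappa^k\qquad\text{whenever }\tilde c\in\mathcal C. \tag{11}$$

**Counting vertices.** Now let $c$ and $z$ be as in the theorem, with $z$ scaled so that $|z_1|=1$ and $\|z\|\le d$. We apply the above to the objectives $c+tz$ for $0\le t\le7\omega/8$. These objectives lie in $\mathcal C$, and by (9) so do the corresponding vectors $\tilde c(t)$.

Each vertex of $P$ is optimal for a closed, possibly empty, interval of values of $t$. On that interval $\lambda(t)$ is affine, and hence so are $\tilde c(t)$ and $s_k(t)$. Finitely many such intervals cover $[0,7\omega/8]$, so $\theta(t)=\tilde c_1(t)/\omega$ is continuous. By (9),
$$|\theta(0)-2|\le\tfrac18,\qquad|\theta(7\omega/8)-2|\ge\tfrac34.$$

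Thus $\theta$ crosses $[\frac94,\frac{11}4]$ or $[\frac54,\frac74]$. Each of these intervals contains $2^{k-2}+1$ consecutive points of the form $1+i2^{1-k}$. Consider the times at which $\theta$ first reaches these points. By (11), the sign of $s_k(t)-2\kappa^k$ alternates strictly along these times.

An affine function cannot alternate in sign at three points. So no vertex is optimal at more than two of these times, and $\operatorname{path}(P,z,c)>2^{k-3}$. ∎

### 5.4 Proof of Theorem 1.1

Let $L=192\sqrt{\log d}/\xi$. For each type $l$, take $\lceil1/\Phi(-h_lL)\rceil$ copies of $v_l$. Add the single remote vector $-\mathbf 1/d$, and let $c=\bar c$.

Every constraint $v_l^\top x\le1$ follows from $x\le\mathbf 1$, so $\bar P$ is the stated simplex. Its vertices are $\mathbf 1$ and $\mathbf 1-2de_i$ for $i\in[d]$, so $\bar P\subseteq2d\,\mathbb B$. By (3),
$$2L^2\le\log n\le O(L^2),$$
and in particular $n=d^{O(1/\xi^2)}$.

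Put $\nu=\sigma\sqrt d\,L$ and $\rho=4\sigma\sqrt\Gamma$. Then $\nu\le\rho=O(\nu)$. We check the three conditions of Theorem 5.1.

- Condition (a) is the event $D$.
- The variables $\hat a_i^\top\mathbf 1/(\sigma\sqrt d)$ are independent standard Gaussians. Apply Lemma 2.3 to each type with $s=\xi L/64=3\sqrt{\log d}$. Condition (b) then fails with probability at most $2d\cdot2d^{-9/2}$.
- Since $\rho=O(\nu)$, condition (c) holds once $\nu$ is at most a small constant times $\xi\omega/d=\xi\kappa^k/(8d^2)$. As $\nu\le192\sigma d/\xi$, this follows from $\sigma\le\sigma_0$ when $C$ is large enough.

The total failure probability is at most $4d^{-7/2}+n^{-4d}<d^{-2}$. Theorem 5.1 now gives (1). ∎

**Remark 5.3 (Exact degeneracy is not needed).** Fix $\sigma$, and multiply all vectors except one per facet by $1-\zeta$. As $\zeta\downarrow0$, the law of the perturbed data converges in total variation to the law above. So the conclusion persists for small $\zeta>0$. The unperturbed program is then non-degenerate with $d+1$ feasible bases, and every pivot rule solves it in at most $d$ steps.

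**Remark 5.4 (Tightness in $\tau$).** Let $\sigma,\tau\le\sigma_0$. Let $W$ be spanned by Gaussian vectors with variance $\tau^2$ and means $\bar c/11$ and $e_1$. By (4), with high probability both deviate from their means by at most $4\sigma_0\sqrt\Gamma\le\omega/10^4$. Theorem 5.1 then applies, with $c$ equal to $11$ times the first vector and $z$ equal to the second. Taking $\xi=1/k$ and $\max(\sigma,\tau)=\sigma_0$, the shadow grows by a factor $\max(\sigma,\tau)^{-1/2}/\operatorname{poly}(d)$. This matches Theorem 4.1 up to polynomial factors in $d$, $\log n$ and $\log(1/\sigma)$.

### 5.5 Proof of Theorem 1.4

Here we build the heights into the data, so no copies are needed. Take $\xi=1/k$ and $c=\bar c$.

**The reference system.** We apply Theorem 5.1 to one vector of each type, together with the $d$ remote vectors
$$\tfrac12(e_i-e_1)\quad(2\le i\le d),\qquad-\tfrac12\Big(e_1+\frac1{d-1}\sum_{i=2}^de_i\Big).$$
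This gives $n\le3d$. In this subsection $\bar P$ denotes the polytope of this reference system. Every $x\in\bar P$ satisfies
$$x\le\mathbf 1,\qquad x_i\le2+x_1\ \ (i\ge2),\qquad\frac1{d-1}\sum_{i\ge2}x_i\ge-2-x_1.$$
Hence $x_1\ge-2$ and $\|\mathbf 1-x\|_1\le4d$, so $\bar P\subseteq5d\,\mathbb B$.

**The instance.** Put $\nu=\xi\omega/(16\cdot10^4d)$ and $\rho=4\nu$, so that (c) holds. Centre the noise at $(1+\nu h_l)v_l$ for the vector of type $l$, and at the remote vectors themselves. Conditions (a) and (b) hold if every noise vector has norm at most
$$\frac{\xi\nu}{64\sqrt d}=\Theta(4^{-k}d^{-9/2}).$$
For standard deviation at most $2\sigma_1$ and $C$ large enough, (4) shows that this has probability at least $1-n^{-4d}$. On this event Theorem 5.1 gives (1).

The centres have norm at most $2$. Halving the centres and the noise only dilates $P$, and gives an instance normalized as in the statement.

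**The starting vertex.** Let $x$ be a vertex of $P$ minimizing $x_1$, and put $x'=(1-\varepsilon)x\in\bar P$ with $\varepsilon=5d\rho$. Since $-2e_1\in\bar P$, Lemma 2.1 gives $x_1'\le-2+4\varepsilon$. Hence $x'\le4\varepsilon\mathbf 1$. Every constraint that has a type therefore satisfies $a_i^\top x\le8\varepsilon+10d\rho<1$.

So the normal cone at $x$ is generated by perturbed remote vectors. Each has first coordinate at most $-\frac13$ and norm at most $1$. Thus every $z$ in this cone has $|z_1|\ge\|z\|/3$, and (1) applies to all its nonzero members. ∎

The proof used only a bound on the norm of the noise. It therefore also covers the model in which the right-hand sides receive Gaussian noise, as in [BH25]: dividing each constraint by its right-hand side changes its row by $O(\sigma\sqrt\Gamma)$ with high probability.
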